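# A Short Proof of Convergence of the Concave-Convex Procedure Using Neighborhoods of No Return

Claude

*Autonomous unpublished manuscript*

**Keywords:** Concave-convex procedure (CCCP), d.c. programs, majorization-minimization, global convergence.

## Abstract

The concave-convex procedure (CCCP) minimizes a difference of convex functions by repeatedly linearizing the subtracted term. Sriperumbudur and Lanckriet proved its global convergence by showing that the algorithmic map is closed and then invoking theorems of Zangwill and Meyer. We give a direct proof of all their conclusions. It rests on one observation: a feasible point that does not solve its own subproblem has an explicit neighborhood that the algorithm visits at most once. Proving this takes no subsequence, passage to the limit or compactness. The same neighborhood, cut down by finitely many strict inequalities, handles d.c. constraints. There the algorithmic map need not be closed, and an example shows that the constraint qualification must be imposed at the limit points.

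## 1 Introduction

Consider the d.c. (difference of convex functions) program

$$\min_{x\in\Omega} f(x):=u(x)-v(x),\qquad \Omega:=\{x: f_i(x)\le 0,\ i\in[m]\}, \tag{1}$$

where $[m]:=\{1,\dots,m\}$. The functions $u,v,f_i:\mathbb R^n\to\mathbb R$ are convex, hence continuous, and $v$ is continuously differentiable. Starting from $x^{(0)}\in\Omega$, CCCP (Yuille and Rangarajan, 2003) chooses

$$x^{(l+1)}\in\mathcal A(x^{(l)}),\qquad \mathcal A(y):=\arg\min_{x\in\Omega}\{u(x)-x^T\nabla v(y)\}. \tag{2}$$

We call any such infinite sequence a *run*. Its objective values never increase, but this leaves two questions open. Are its limit points stationary, in the sense of satisfying the Karush-Kuhn-Tucker (KKT) conditions of (1)? And when does the run itself converge?

Sriperumbudur and Lanckriet (2012) answered both. Their Theorem 3 shows that limit points are stationary. For strictly convex $u$, their Theorem 5 adds that the steps tend to zero, that the limit points form a connected set, and that the run converges under a finiteness condition. Their Theorem 6 extends this to d.c. constraints. In each case the main work is done by a general theorem on point-to-set maps.

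The simplest earlier proof we know of the first result is that of Razaviyayn et al. (2013, Theorem 1). Our key lemma is a local, contrapositive form of their argument and uses the same inequality. For that result alone the gain is modest: both proofs take a few lines, but ours dispenses with the subsequence and the passage to the limit, and it treats all runs at once. The saving is larger for the full statement. One more inequality and a change of sign give the remaining conclusions, and d.c. constraints need only a smaller neighborhood. We use no convergence theorem for algorithms and no continuity property of $\mathcal A$.

Section 2 reviews the earlier proofs and the ideas we take from them. Section 3 proves the lemma. Section 4 states the convergence theorems and their extension, and then proves them. Section 5 examines the hypotheses.

## 2 Review of Earlier Convergence Proofs

**Closed maps.** Sriperumbudur and Lanckriet (2012) show that $\mathcal A$ is closed, using a lemma of Gunawardana and Byrne (2005). They then apply the theorem of Zangwill (1969) or, for strictly convex $u$, that of Meyer (1976). Lange et al. (2021) survey this approach for general majorization-minimization algorithms.

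**Successive upper bounds.** Razaviyayn et al. (2013) extract a subsequence converging to a limit point. They chain the descent and majorization inequalities between its consecutive terms and pass to the limit. Their Theorem 2(a), which also allows block updates and unbounded runs, shows that the successors of these terms have the same limit. That argument normalizes the steps and uses quasi-convexity and further subsequences. Neither theorem treats connectedness, convergence of the whole run, or feasible sets that change with the iterate.

**Duality and telescoping.** CCCP is a special case of the d.c. algorithm, which Pham Dinh and Le Thi (1997) analyzed by duality. Yurtsever and Sra (2022) obtain a rate for an optimality gap by summing the decreases of $f$. Gratton and Toint (2026) give a short proof of a rate for the gradient. Their bound on the steps uses strong convexity, which is not assumed here.

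**Ideas used below.** Excluding a limit point by a uniform decrease in its vicinity is the principle behind the algorithm models of Polak (1971). A point with a neighborhood of no return is what topological dynamics calls a wandering point. Limits of pairs of consecutive iterates appear in the proofs of Zangwill and Meyer, and our connectedness argument is a form of the crossing argument of Ostrowski (1966). For d.c. constraints we perturb toward a Slater point, a standard device; see Pang et al. (2017).

## 3 Neighborhoods of No Return

A point $z$ is a *generalized fixed point* if $z\in\mathcal A(z)$, and a *fixed point* if $\mathcal A(z)=\{z\}$. Put

$$g(x,y):=u(x)-v(y)-(x-y)^T\nabla v(y).$$

This function is continuous, it is convex in $x$, and $\mathcal A(y)$ is the set of minimizers of $g(\cdot,y)$ over $\Omega$. We have $g(y,y)=f(y)$, and convexity of $v$ gives $f(x)\le g(x,y)$. Every run therefore satisfies

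$$f(x^{(l+1)})\le g(x^{(l+1)},x^{(l)})\le g(x,x^{(l)})\qquad\text{for all }x\in\Omega. \tag{3}$$

Taking $x=x^{(l)}$ shows that $f(x^{(l)})$ is nonincreasing.

**Lemma 1 (No return).** *If $z\in\Omega$ and $z\notin\mathcal A(z)$, then $z$ has a neighborhood $U$ such that every run has $x^{(l)}\in U$ for at most one $l$.*

*Proof.* Since $z$ does not minimize $g(\cdot,z)$ over $\Omega$, there are $x\in\Omega$ and $c\in\mathbb R$ with $g(x,z)<c<f(z)$. So $z$ lies in the open set

$$U:=\{y: g(x,y)<c<f(y)\}.$$

If $x^{(l)}\in U$ and $k>l$, then $f(x^{(k)})\le f(x^{(l+1)})\le g(x,x^{(l)})<c$, so $x^{(k)}\notin U$. □

## 4 Main Results

### 4.1 Convergence Theorems for CCCP

Write $L$ for the set of limit points of a run. A point $z\in\Omega$ is *stationary* for (1) if there are $\eta_i\ge0$ with

$$0\in\partial u(z)-\nabla v(z)+\sum_{i=1}^m\eta_i\,\partial f_i(z),\qquad \eta_if_i(z)=0\quad(i\in[m]). \tag{4}$$

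As in Sriperumbudur and Lanckriet (2012), a *constraint qualification* for (1) is any hypothesis ensuring that a solution of the convex subproblem satisfies that subproblem's KKT conditions. Slater's condition is one, by the Kuhn-Tucker theorem (Rockafellar, 1970, Theorems 28.2 and 28.3). That theorem says that if the objective and inequality constraints are finite convex functions on $\mathbb R^n$, and some point satisfies every constraint strictly, then every minimizer satisfies the KKT conditions.

**Theorem 2 (Limit points).** *For a bounded run, $L$ is nonempty and $f(x^{(l)})$ converges to a number $f^*$. Every $z\in L$ is a generalized fixed point with $f(z)=f^*$. Under a constraint qualification, $z$ is stationary for (1).*

**Theorem 3 (Iterates).** *Suppose in addition that $u$ is strictly convex. Let $\mathscr S(f^*)$ be the set of fixed points at which $f=f^*$. Then $\|x^{(l+1)}-x^{(l)}\|\to0$, and $L$ is a compact connected subset of $\mathscr S(f^*)$. If $\mathscr S(f^*)$ is finite, the run converges to one of its points.*

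**Remark 4.** These results contain Theorems 3 and 5 of Sriperumbudur and Lanckriet (2012). Those authors assume that the sets $\mathcal A(y)$, $y\in\Omega$, are nonempty and lie in one compact set. Under that assumption runs exist and are bounded. The alternative hypothesis in their footnote 3 also makes every run bounded, by descent.

### 4.2 Extension to D.C. Constraints

Now let $u_i,v_i:\mathbb R^n\to\mathbb R$ be convex for $0\le i\le m$, with each $v_i$ differentiable, and consider

$$\min_{x\in\Omega}f(x):=u_0(x)-v_0(x),\qquad \Omega:=\{x:u_i(x)-v_i(x)\le0,\ i\in[m]\}. \tag{5}$$

Put $g_i(x,y):=u_i(x)-v_i(y)-(x-y)^T\nabla v_i(y)$. These functions are continuous, because a differentiable convex function on $\mathbb R^n$ has a continuous gradient (Rockafellar, 1970, Corollary 25.5.1). The procedure of Smola et al. (2005) starts at $x^{(0)}\in\Omega$ and chooses $x^{(l+1)}\in\mathcal B(x^{(l)})$, where

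$$\mathcal B(y):=\arg\min_{x\in\Omega(y)}g_0(x,y),\qquad \Omega(y):=\{x:g_i(x,y)\le0,\ i\in[m]\}.$$

Stationarity for (5) means (4) with $u_0,v_0$ in place of $u,v$, with $u_i-v_i$ in place of $f_i$, and with $\partial u_i-\nabla v_i$ in place of $\partial f_i$.

The constraint qualification at $z$ is Slater's condition for the subproblem at $z$:

$$\text{some }\bar x\text{ satisfies }g_i(\bar x,z)<0\text{ for all }i\in[m]. \tag{6}$$

The Mangasarian-Fromovitz condition at $z\in\Omega$ implies (6). Indeed, if $u_i'(z;d)<d^T\nabla v_i(z)$ for every active constraint, take $\bar x=z+td$ with $t>0$ small.

**Theorem 5 (D.c. constraints).** *Suppose that a run of $\mathcal B$ is bounded and that (6) holds at each of its limit points. Then the conclusions of Theorem 2 hold for $\mathcal B$ and (5). If $u_0$ is strictly convex, so do those of Theorem 3.*

This gives Theorem 6 of Sriperumbudur and Lanckriet (2012), with its unspecified constraint qualification made explicit. Example 6 shows why it is imposed at the limit points.

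### 4.3 Proofs

*Proof of Theorem 2.* The run is bounded and $\Omega$ is closed, so $L$ is a nonempty compact subset of $\Omega$. Let $z\in L$. The run visits every neighborhood of $z$ infinitely often, so $z\in\mathcal A(z)$ by Lemma 1. The monotone sequence $f(x^{(l)})$ has $f(z)$ as a limit point and hence converges to it. Finally, $z$ solves the subproblem in (2) with $y=z$, and the KKT conditions of that subproblem at $z$ are (4). □

*Proof of Theorem 3.* A strictly convex function has at most one minimizer on $\Omega$. Theorem 2 therefore gives $\mathcal A(z)=\{z\}$ for every $z\in L$, so $L\subset\mathscr S(f^*)$.

Let $(z,w)\in L\times L$ be a limit point of the pairs $(x^{(l)},x^{(l+1)})$. By (3), $g(x^{(l+1)},x^{(l)})\le g(x^{(l)},x^{(l)})$, so $g(w,z)\le g(z,z)$. Since $w$ is feasible and $z$ is the unique minimizer, $w=z$. The pairs are bounded, so we have shown:

$(*)$ *Every infinite set of indices contains a subsequence along which $x^{(l)}$ and $x^{(l+1)}$ converge to the same point of $L$.*

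In particular, for each $\varepsilon>0$ only finitely many steps have length at least $\varepsilon$.

Suppose $L$ were the union of disjoint nonempty closed sets $P$ and $Q$. The continuous function $h:=\operatorname{dist}(\cdot,P)-\operatorname{dist}(\cdot,Q)$ is negative on $P$ and positive on $Q$. Thus $h(x^{(l)})$ takes each sign infinitely often, and $h(x^{(l)})<0\le h(x^{(l+1)})$ for infinitely many $l$. By $(*)$, $h$ vanishes at a point of $L=P\cup Q$, a contradiction. So $L$ is connected.

If $\mathscr S(f^*)$ is finite, its nonempty connected subset $L$ is a single point. A bounded sequence with only one limit point converges. □

*Proof of Theorem 5.* For $y\in\Omega$ we have $y\in\Omega(y)\subset\Omega$, because $g_i(x,y)\ge u_i(x)-v_i(x)$ with equality at $x=y$. So the run stays in the closed set $\Omega$. Inequality (3) holds with $g=g_0$ for all $x\in\Omega(x^{(l)})$, and $f(x^{(l)})$ is nonincreasing.

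Suppose that $z\in\Omega$ satisfies (6) and $z\notin\mathcal B(z)$. Choose $x'\in\Omega(z)$ and $c$ with $g_0(x',z)<c<f(z)$, and put $x:=(1-t)x'+t\bar x$. For small $t>0$, continuity gives $g_0(x,z)<c$, and convexity gives $g_i(x,z)<0$ for $i\in[m]$. Hence $z$ lies in the open set

$$U:=\{y: g_0(x,y)<c<f(y),\ \ g_i(x,y)<0\ \text{for all } i\in[m]\}.$$

If $x^{(l)}\in U$, then $x\in\Omega(x^{(l)})$, so $f(x^{(k)})\le g_0(x,x^{(l)})<c$ for all $k>l$. Thus $U$ is visited at most once, which is the conclusion of Lemma 1 for $\mathcal B$ at $z$.

The proofs of Theorems 2 and 3 now apply, with the convex set $\Omega(z)$ as the feasible set of the subproblem at $z$. Two points need checking. First, the multipliers exist by (6) and the Kuhn-Tucker theorem, and the subproblem's KKT conditions at $z$ are those of (5). Second, a limit pair $(z,w)$ has $w\in\Omega(z)$, because the inequalities $g_i(x^{(l+1)},x^{(l)})\le0$ pass to the limit. □

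## 5 The Role of the Hypotheses

For d.c. constraints, Sriperumbudur and Lanckriet (2012) deduce that $\mathcal B$ is closed from a lemma about minimization over a fixed set. They use a constraint qualification only at fixed points. However, $\Omega(y)$ varies with $y$, and closedness can fail.

**Example 6.** On $\mathbb R$, take

$$u_0=(x+1)^2,\quad u_1=0,\quad v_1=x^2,\quad u_2=x-2,\quad u_3=-x-2,\quad v_0=v_2=v_3=0.$$

Then $\Omega=[-2,2]$ and $g_1(x,y)=y(y-2x)$. Hence $\mathcal B(y)=\{y/2\}$ for $0<y\le2$, and $\mathcal B(y)=\{-1\}$ for $-2\le y\le0$.

The run $x^{(l)}=2^{-l}$ converges to $0$, which is not a generalized fixed point. It is not stationary either, since $f'(0)=2$ and the only active constraint has zero derivative. Yet $\Omega$ is compact, $u_0$ is strictly convex, and every subproblem has affine constraints. Condition (6) holds at every iterate and at the only fixed point, $-1$. It fails at the limit point.

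For convex constraints, on the other hand, a finiteness hypothesis makes strict convexity unnecessary.

**Proposition 7.** *In the setting of Theorem 2, suppose that only finitely many generalized fixed points have $f=f^*$. Then the run converges.*

*Proof.* Let $(z,w)$ be a limit point of the pairs $(x^{(l)},x^{(l+1)})$. By (3),

$$f^*=f(w)\le g(w,z)\le g(z,z)=f^*.$$

So the convex set $\mathcal A(z)$ contains both $z$ and $w$. Moreover, the nonnegative convex function

$$p\mapsto g(p,z)-f(p)=v(p)-v(z)-(p-z)^T\nabla v(z)$$

vanishes at $z$ and $w$. It therefore vanishes, together with its gradient, at every $p\in[z,w]$. For such $p$ we get $\nabla v(p)=\nabla v(z)$, so $p\in\mathcal A(z)=\mathcal A(p)$ and $f(p)=g(p,z)=f^*$. Finiteness forces $w=z$. Thus $(*)$ holds, and the rest of the proof of Theorem 3 shows that the finite set $L$ is a single point. □

## 6 Conclusion

A run of CCCP that enters the set $\{y:g(x,y)<c<f(y)\}$, with $x$ feasible, falls below level $c$ at the next step and never returns. This identifies the limit points. Uniqueness of the subproblem's solution then gives vanishing steps and a connected set of limit points. Because the argument uses only one comparison point $x$, it extends to d.c. constraints as soon as that point can be chosen strictly feasible. We have not addressed the question of local convergence raised by Sriperumbudur and Lanckriet.

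## References

Gratton, S. and Toint, Ph. L. (2026). Iteration complexity of the Difference-of-Convex Algorithm for unconstrained optimization: a simple proof. arXiv:2601.15970.

Gunawardana, A. and Byrne, W. (2005). Convergence theorems for generalized alternating minimization procedures. *Journal of Machine Learning Research*, 6:2049–2073.

Lange, K., Won, J.-H., Landeros, A., and Zhou, H. (2021). Nonconvex optimization via MM algorithms: Convergence theory. arXiv:2106.02805.

Meyer, R. R. (1976). Sufficient conditions for the convergence of monotonic mathematical programming algorithms. *Journal of Computer and System Sciences*, 12:108–121.

Ostrowski, A. M. (1966). *Solution of Equations and Systems of Equations*, 2nd edition. Academic Press.

Pang, J.-S., Razaviyayn, M., and Alvarado, A. (2017). Computing B-stationary points of nonsmooth DC programs. *Mathematics of Operations Research*, 42(1):95–118.

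Pham Dinh, T. and Le Thi, H. A. (1997). Convex analysis approach to d.c. programming: Theory, algorithms and applications. *Acta Mathematica Vietnamica*, 22(1):289–355.

Polak, E. (1971). *Computational Methods in Optimization: A Unified Approach*. Academic Press.

Razaviyayn, M., Hong, M., and Luo, Z.-Q. (2013). A unified convergence analysis of block successive minimization methods for nonsmooth optimization. *SIAM Journal on Optimization*, 23(2):1126–1153. Theorem numbers follow arXiv:1209.2385.

Rockafellar, R. T. (1970). *Convex Analysis*. Princeton University Press.

Smola, A. J., Vishwanathan, S. V. N., and Hofmann, T. (2005). Kernel methods for missing variables. In *Proc. of the Tenth International Workshop on Artificial Intelligence and Statistics*, pages 325–332.

Sriperumbudur, B. K. and Lanckriet, G. R. G. (2012). A proof of convergence of the concave-convex procedure using Zangwill's theory. *Neural Computation*, 24(6):1391–1407.

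Yuille, A. L. and Rangarajan, A. (2003). The concave-convex procedure. *Neural Computation*, 15:915–936.

Yurtsever, A. and Sra, S. (2022). CCCP is Frank-Wolfe in disguise. arXiv:2206.12014.

Zangwill, W. I. (1969). *Nonlinear Programming: A Unified Approach*. Prentice-Hall.
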